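# Sparsifying Traffic Profiles for Shortcut Edge Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many entries of a traffic profile must be kept, after reweighting, to preserve the weighted average distance in an $n$-vertex graph within $1\pm\varepsilon$ under *every* way of adding $k$ shortcut edges. We determine the worst case up to constant factors for $k\ge32$, $\varepsilon\le1/100$ and $n\ge k^2/\varepsilon^{16}$. Write $\Lambda=k\log n/\varepsilon^2$. The answer is $\Theta(\Lambda)$ if a path may use one shortcut, $\Theta(\Lambda+k^2)$ if it may use $h$ shortcuts with $2\le h\le k/2$, and $\Theta(\Lambda+k^{3/2}\sqrt{\log n}/\varepsilon)$ if paths are unrestricted. The upper bounds hold for all $n$, $k$, $\varepsilon$ and any shortcut length. The lower bounds use shortcuts of length zero, and the exponent $3/2$ already appears on paths and meshes. Our main tool is a sparsifier with $O(N\sqrt{\log 2M}/\varepsilon)$ pairs for any $M$ metrics on $N$ points.

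## 1 Introduction

A Network-on-Chip can be made faster by laying a few radio-frequency links over its mesh [5]. The best positions for these links depend on the traffic profile of the application, which records how much each pair of cores communicates. Meyerson and Tagiku [13] modeled this choice as Average Shortest Path Distance Minimization (ASPDM): add $k$ shortcuts to a graph so that the traffic-weighted average distance is as small as possible. They also introduced 1-ASPDM, which keeps routing simple by allowing only one shortcut on each path.

A profile has about $n^2$ entries, while a solution has only $k$ edges. It is natural to ask how much of the profile matters. We would like to keep a short reweighted list of pairs that gives nearly the right cost to every set of $k$ shortcuts. Such a list can replace the profile in any search over these sets, whatever side constraints the designer adds later.

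Two special cases suggest that a list of length nearly linear in $k$ should suffice. With a single source, ASPDM is $k$-median with penalties [13], and $k$-median has coresets of size $O(k\log n/\varepsilon^2)$ [9]. On a complete graph with unit lengths, $k=n-2$ shortcuts of length zero can contract both sides of a cut. The cost is then the traffic across the cut, and cuts have sparsifiers of size $O(n/\varepsilon^2)$ [3, 2].

We show that this expectation is wrong, and that the answer depends on the routing rule in a non-monotone way. Let $\Lambda=k\log n/\varepsilon^2$. For $k\ge32$, $\varepsilon\le1/100$ and $n\ge k^2/\varepsilon^{16}$, the number of pairs needed in the worst case is:

1. $\Theta(\Lambda)$ if paths can use one shortcut,
2. $\Theta(\Lambda+k^2)$ if paths can use $h$ shortcuts, where $2\le h\le k/2$, and
3. $\Theta(\Lambda+k\sqrt\Lambda)$ for general ASPDM.

For fixed $\varepsilon$ and $n$ polynomial in $k$, these are $k\log k$, $k^2$ and $k^{3/2}\sqrt{\log k}$. The third is our main result. The lower bounds use shortcuts of length zero, and they also bound the number of bits in any summary of the profile. For such shortcuts, and $k,\varepsilon$ as above, general ASPDM needs $\Omega(\min\{k^{3/2}/\varepsilon,k^2\})$ pairs on every square mesh with at least $8k$ vertices.

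Unrestricted routing is easier to summarize than two-shortcut routing because its distances obey the triangle inequality. We show that this inequality alone suffices: any $M$ metrics on $N$ points have a common sparsifier with $O(N\sqrt{\log 2M}/\varepsilon)$ pairs.

We know of no earlier work on sparsifying traffic for shortcut addition. The first result above is essentially the $k$-median bound of Feldman and Langberg [9] and Cohen-Addad *et al.* [8], transferred through a reduction in [13], and we include it for comparison. Moving demand to an approximate solution, as we do, is standard for coresets [9]. By itself it leads to $O(\Lambda+k^2)$.

The closest relatives of our metric sparsifier are sketches of Laplacian quadratic forms. Andoni *et al.* [1] found that keeping degrees exactly improves $1/\varepsilon^2$ to $1/\varepsilon$ for a single query, and Chu *et al.* [7] achieved this with a subgraph. Lau, Wang and Zhou [12] preserve the quadratic form of an unweighted graph on $M$ given vectors with $O(N\log^3N\sqrt{\log 2M}/\varepsilon)$ edges. These results do not cover arbitrary metrics, which is what shortcuts produce. We borrow their use of exact degrees, along with the partial coloring approach to sparsification [15, 14, 10, 12]. The new step is an error bound for all metrics and all weights that loses no logarithmic factor.

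## 2 Problem Formulation

Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ vertices with non-negative edge lengths and distance function $d$. A *placement* is a set $F$ of at most $k$ shortcut edges, each of length $\delta\ge0$. There are at most $n^{2k}$ placements. A *profile* $w$ gives a weight $w_j\ge0$ to each pair $j=uv$ of distinct vertices. Distances are symmetric, so we take pairs to be unordered. The *size* of $w$ is the size of its support.

For $h\in\{1,2,\dots\}\cup\{\infty\}$, let $d^h_F(uv)$ be the length of a shortest $uv$-path in $G+F$ with at most $h$ shortcuts. The cost of $F$ is

$$D^h_w(F)=\sum_j w_j\,d^h_F(j).$$

Minimizing this cost is 1-ASPDM when $h=1$ and ASPDM when $h=\infty$. In the latter case we omit the superscript. Our metrics may give distance zero to distinct points, so each $d_F$ is a metric.

**Problem 1 (Traffic Sparsification).** *Given $G,\delta,k,h$, a profile $w$ and $\varepsilon\in(0,1)$, find a small profile $w'$, supported within the support of $w$, such that every placement $F$ satisfies*

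$$(1-\varepsilon)D^h_w(F)\le D^h_{w'}(F)\le(1+\varepsilon)D^h_w(F).$$

We call $w'$ an *$\varepsilon$-sparsifier*. The ones we construct have the same total weight as $w$, so they preserve averages as well as sums. Let $\mathrm{size}_h(n,k,\varepsilon)$ be the size of a smallest $\varepsilon$-sparsifier, maximized over all $n$-vertex graphs, all $\delta$ and all $w$.

**Theorem 1.** *Let $k\ge32$, $\varepsilon\le1/100$, $n\ge k^2/\varepsilon^{16}$ and $\Lambda=k\log n/\varepsilon^2$. Then*

$$\mathrm{size}_h(n,k,\varepsilon)=\begin{cases}\Theta(\Lambda)&\text{if }h=1,\\ \Theta(\Lambda+k^2)&\text{if }2\le h\le k/2,\\ \Theta(\Lambda+k\sqrt\Lambda)&\text{if }h=\infty.\end{cases}$$

*The upper bounds hold without the restrictions on $k$, $\varepsilon$ and $n$.*

All hidden constants are absolute. Our algorithms are randomized and are described with exact real arithmetic. They take $O(\log n)$ rounds. A round uses one approximation of $k$-median with penalties, polynomially many minimum cuts and one convex quadratic program.

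## 3 Preliminaries and Initial Observations

In this section we reduce sparsification to finding a large subspace of harmless weight changes. We then move the traffic to a small set of vertices and bound the resulting error. All norms are Euclidean.

### 3.1 Partial Colorings

The first lemma is a special case of Rothvoss's projection method [15], and the second is the iteration used by Reis and Rothvoss [14]. We prove the forms that we need. Let $\kappa=2^{11}$.

**Lemma 1.** *Given a subspace $U\subseteq\mathbb R^m$ of codimension at most $m/4$, we can sample $x\in U\cap[-1,1]^m$ such that:*

*(a) with probability at least $1-2^{-m}$, at least $m/4$ coordinates of $x$ equal $-1$;*

*(b) for all $v\in\mathbb R^m$ and $\lambda>0$, we have $\Pr[\,|\langle x,v\rangle|>\kappa\lambda\|v\|\,]\le2e^{-\lambda^2/2}$.*

*Proof.* Draw $\zeta\sim N(0,\kappa^2I)$ and let $x$ be the nearest point of $U\cap[-1,1]^m$. This set is convex and symmetric, so $x$ is an odd 1-Lipschitz function of $\zeta$. Thus $\langle x,v\rangle$ has mean zero, and (b) is the Gaussian concentration inequality for Lipschitz functions.

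For $T\subseteq[m]$, let $\Pi_T$ be the projection onto $U_T=\{y\in U:y_j=0\text{ for }j\in T\}$. If $T=\{j:|x_j|=1\}$, then $x$ can move slightly along any direction in $U_T$. Hence $\zeta-x\perp U_T$, and $\|\Pi_T\zeta\|^2\le\|x\|^2\le m$. On the other hand, a fixed $T$ with $|T|<m/2$ has $\dim U_T\ge m/4$, so

$$\Pr[\|\Pi_T\zeta\|^2\le m]\le e^{m/2}\,\mathrm E\big[e^{-\|\Pi_T\zeta\|^2/2}\big]\le e^{m/2}(1+\kappa^2)^{-m/8}\le4^{-m}.$$

By a union bound over $T$, at least $m/2$ coordinates are $\pm1$ with probability at least $1-2^{-m}$. Negating $x$ if necessary gives (a) and does not affect (b). □

For a non-negative function $c$ on pairs, write $c(w)=\sum_jw_jc(j)$.

**Lemma 2.** *Let $\mathcal C$ be a finite non-empty family of such functions, $L=\ln(100|\mathcal C|)$, $m_0\ge10$ and $\beta,\gamma\ge0$. Suppose that for every profile $w$ of size $m\ge m_0$ we can find a subspace $U\subseteq\mathbb R^{\operatorname{supp}w}$ of codimension at most $m/4$ with*

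$$\Big|\sum_jw_jx_jc(j)\Big|\le\Big(\frac\beta m+\frac\gamma{\sqrt m}\Big)c(w)\,\|x\|\qquad\text{for all }x\in U,\ c\in\mathcal C.\tag{1}$$

*Then from any $w$ we can find, with probability at least $9/10$, a profile $w'$ of size $O(m_0+\beta\sqrt L/\varepsilon+\gamma^2L/\varepsilon^2)$, supported within the support of $w$, such that $|c(w')-c(w)|\le\varepsilon c(w)$ for all $c\in\mathcal C$.*

*Proof.* Put $\theta(m)=\beta/m+\gamma/\sqrt m$ and $m^*=m_0+C(\beta\sqrt L/\varepsilon+\gamma^2L/\varepsilon^2)$ for a large constant $C$. While the current profile has size $m\ge m^*$, sample $x$ by Lemma 1 and replace each $w_j$ by $w_j(1+x_j)$. We abort if the size does not fall to at most $3m/4$. The total probability of aborting is at most $\sum_{m\ge10}2^{-m}<0.01$.

Give each round the index $i=\lfloor\log_{4/3}(m/m^*)\rfloor$. No index occurs twice. In a round, $c(w)$ changes by $\langle x,v\rangle$, where $v$ is the projection of $(w_jc(j))_j$ onto $U$. By Equation (1), $\|v\|\le\theta(m)c(w)$. Apply Lemma 1(b) with $\lambda=\sqrt{2(L+i)}$. Except with probability $e^{-i}/50$, every $c(w)$ changes by a relative amount of at most

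$$\varepsilon_i=\kappa\sqrt{2(L+i)}\,(3/4)^{i/2}\,\theta(m^*).$$

These failure probabilities sum to less than $0.04$. Also $\sum_i\varepsilon_i=O(\sqrt L\,\theta(m^*))$, which is at most $\varepsilon/2$ for large $C$. The accumulated factor therefore lies between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. □

### 3.2 Anchors

An *anchoring* of $w$ gives some of its pairs $j=uv$ an *anchor* $\pi(j)=pq$, which is also a pair of distinct vertices. The *slack* of such a pair is

$$\rho_j=\hat d(uv,pq)=\min\{d(u,p)+d(v,q),\ d(u,q)+d(v,p)\}.$$

If $j$ has no anchor, we set $\rho_j=d(j)$ and read $d_F^h(\pi(j))$ as zero. Extending a path inside $G$ uses no shortcuts, so in both cases

$$|d^h_F(j)-d^h_F(\pi(j))|\le\rho_j\qquad\text{for all }F\text{ and }h.\tag{2}$$

Let $P=\sum_jw_j\rho_j$ be the total slack. Let $\alpha$ be any constant approximation ratio for metric $k$-median with penalties, for example $\alpha=4$ [6]. Both reductions in the next lemma come from [13].

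**Lemma 3.** *We can find each of the following in polynomial time:*

*(a) an anchoring whose anchors lie within a set $S$ of at most $2k$ vertices, with $P\le2\alpha D^h_w(F)$ for all $F$ and $h$;*

*(b) an anchoring with at most $k$ distinct anchors, with $P\le\alpha D^1_w(F)$ for all $F$.*

*Proof.* For (a), place a city of demand $w_j$ and penalty $w_jd(j)$ at each end of each pair $j=uv$. When a set $S$ is opened, these two cities pay

$$w_j\big(\min\{d(j),d(u,S)\}+\min\{d(j),d(v,S)\}\big).$$

If $S$ is the set of endpoints of $F$, each minimum is at most $d^h_F(j)$. Thus an $\alpha$-approximate set $S$ of at most $2k$ medians costs at most $2\alpha D^h_w(F)$. When $d(u,S)+d(v,S)<d(j)$, anchor $j$ at the medians nearest to $u$ and $v$, which must be distinct. Leave the other pairs unanchored. Then $w_j\rho_j$ is at most the payment above.

For (b), $\hat d$ is a metric on pairs [13, Theorem 5]. Make each pair $j$ a city of demand $w_j$ and penalty $w_jd(j)$, and allow every pair as a facility. Opening $F$ costs at most $D^1_w(F)$. Take an $\alpha$-approximate solution with $k$ facilities and anchor each served city at its facility. □

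Given an anchoring and a vector $x$, the weight change at anchor $e$ is

$$y_e(x)=\sum_{j:\,\pi(j)=e}w_jx_j.$$

**Lemma 4.** *For any anchoring of a profile of size $m\ge16$, we can find a subspace $U_0$ of codimension at most $m/8$ such that every $x\in U_0$ satisfies $\sum_jw_jx_j=0$ and*

$$\Big|\sum_jw_jx_jd^h_F(j)-\sum_ey_e(x)d^h_F(e)\Big|\le\frac{4P}{\sqrt m}\|x\|\qquad\text{for all }F\text{ and }h.$$

*Proof.* Require $\sum_jw_jx_j=0$, and require $x_j=0$ for the $\lfloor m/16\rfloor$ pairs with the largest $w_j\rho_j$. Each remaining pair has $w_j\rho_j\le16P/m$, so the sum of $(w_j\rho_j)^2$ over the remaining pairs is at most $16P^2/m$. Now apply Equation (2) and Cauchy–Schwarz. □

## 4 Lower Bounds

Throughout this section, $\delta=0$, $k\ge32$ and $\varepsilon\le1/100$.

Let $J$ be a non-empty set of pairs. An entry of $z\in\mathbb R^J$ is *large* if its absolute value is at least 1, and $z$ is *spread* if at least a quarter of its entries are large. We call $J$ *rigid* if every spread $z$ has a placement $F$ with

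$$\Big|\sum_{j\in J}z_jd^h_F(j)\Big|>2\varepsilon\sum_{j\in J}d^h_F(j).\tag{3}$$

A *summary* of a profile is any bit string from which, knowing $G$, one can estimate the costs of all placements within $1\pm\varepsilon$.

**Lemma 5.** *If $J$ is rigid, then every $\varepsilon$-sparsifier of the profile with weight 1 on $J$ has size more than $3|J|/4$. Moreover, summaries of 0/1 profiles need $\Omega(|J|)$ bits in the worst case.*

*Proof.* A smaller sparsifier $w'$ would make $z=\mathbf 1-w'$ spread, and Equation (3) would contradict its accuracy. For summaries, the Gilbert–Varshamov bound gives $2^{|J|/6}$ vectors in $\{0,1\}^J$ whose pairwise differences are spread. If two of them shared a summary, their costs would differ by at most $2\varepsilon\sum_{j\in J}d^h_F(j)$ for every $F$. This again contradicts Equation (3). □

We will use a standard fact about random signs.

**Lemma 6.** *There is a multiset $\Xi_b\subseteq\{\pm1\}^b$ of size at most $16b^4$ such that independent uniform $\xi,\eta\in\Xi_b$ satisfy $\mathrm E|\langle z,\xi\rangle|\ge\|z\|/3$ for every vector $z$, and $\mathrm E|\xi^TZ\eta|\ge\|Z\|/3$ for every matrix $Z$. Here $\|Z\|$ is the Frobenius norm.*

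*Proof.* Evaluate a random polynomial of degree at most 3 at $b$ points of a field of characteristic 2 and size at most $2b$. Taking one bit of each value gives 4-wise independent uniform signs. Hence $\mathrm E\langle z,\xi\rangle^2=\|z\|^2$ and $\mathrm E\langle z,\xi\rangle^4\le3\|z\|^4$. Similarly, $\mathrm E(\xi^TZ\eta)^2=\|Z\|^2$ and

$$\mathrm E(\xi^TZ\eta)^4\le3\,\mathrm E\|Z\eta\|^4\le9\|Z\|^4,$$

where the last step applies Cauchy–Schwarz to each pair of rows. Both claims follow from Hölder's inequality $\mathrm E|R|\ge(\mathrm ER^2)^{3/2}/(\mathrm ER^4)^{1/2}$. □

### 4.1 General ASPDM

The idea is to divide the traffic into many dense pieces. Half of the shortcuts make all pieces but one free. The other half impose a metric of our choice on the remaining piece. Any piece can be singled out in this way, so a sparsifier must keep most of the pairs.

Fix a number $T$ and an integer $g$ with $1\le g\le T/2$. Set

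$$b=\min\Big\{\Big\lfloor\frac1{100\varepsilon}\Big\rfloor,\Big\lfloor\frac T{2g}\Big\rfloor\Big\},\qquad a=gb,\qquad t=\Big\lfloor\frac T{2a}\Big\rfloor.$$

Take disjoint sets $X_1,Y_1,\dots,X_t,Y_t$ of $a$ *terminals* each, and divide each set into $g$ blocks of size $b$. We call $X_i\cup Y_i$ a *piece* and put $J=\bigcup_iX_i\times Y_i$. There are at most $T$ terminals, and

$$|J|=ta^2\ge Ta/4=\Omega(\min\{Tg/\varepsilon,\,T^2\}).\tag{4}$$

A *pattern* consists of a piece $i$, sign vectors $\xi,\eta\in\Xi_a$ on $X_i$ and $Y_i$, and a set $A\subseteq[2g]\times[2g]$. The signs split each block of piece $i$ into two possibly empty *cells*, giving $2g$ cells on each side. The pattern defines a function $c$ on $J$, which is zero outside piece $i$. Between cell $p$ of $X_i$ and cell $q$ of $Y_i$, it is 1 if $(p,q)\in A$ and 2 otherwise.

**Lemma 7.** *For every spread $z\in\mathbb R^J$, some pattern has $|\sum_jz_jc(j)|>2\varepsilon\sum_jc(j)$.*

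*Proof.* Choose a piece with at least $a^2/4$ large entries and view its entries as an $a\times a$ matrix. Each pair of blocks gives a $b\times b$ submatrix $Z$. If $Z$ has $\nu$ large entries, then $\|Z\|\ge\sqrt\nu\ge\nu/b$. By Lemma 6, some $\xi,\eta$ satisfy

$$\sum_Z|\xi^TZ\eta|\ge\frac{a^2}{12b},$$

where the signs are restricted to the blocks of $Z$.

Let $z(p,q)$ be the sum of the entries between cells $p$ and $q$. Each $\xi^TZ\eta$ is a signed sum of four such numbers, so $\sum_{p,q}|z(p,q)|\ge a^2/(12b)$. Compare the patterns given by $A=\{(p,q):z(p,q)>0\}$ and by its complement. Their values of $\sum_jz_jc(j)$ differ by $\sum_{p,q}|z(p,q)|$. One of these values therefore has magnitude at least $a^2/(24b)>4\varepsilon a^2$. Finally, $\sum_jc(j)\le2a^2$. □

Thus $J$ is rigid whenever every pattern agrees on $J$ with some $d_F$. We first arrange this on meshes.

**Theorem 2.** *Let $h=\infty$, and let $G$ have unit lengths and an induced matching of $k$ edges. Then $G$ has a rigid set of size $\Omega(\min\{k^{3/2}/\varepsilon,k^2\})$. This includes every path with at least $3k$ vertices and every square mesh with at least $8k$ vertices.*

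*Proof.* Take $T=k/2$ and $g=\lfloor\sqrt{k/32}\rfloor$. Call the matching edges *links*, and make each terminal an end of its own link. Given a pattern, add the following shortcuts, ignoring empty cells.

1. Span each cell of the chosen piece by a tree. Span each other piece by a tree.
2. For each $(p,q)\in A$, take a fresh link. Join one end to cell $p$ of $X_i$ and the other to cell $q$ of $Y_i$.
3. For each cell, take a fresh link and join one end to the cell. Span the other ends of these links by a tree, which we call the hub.

This uses at most $k/2+4g^2+4g\le k$ links and at most $k/2+8g^2+8g\le k$ shortcuts.

Contract the shortcuts. Every other piece becomes a single vertex, and the cells become distinct vertices adjacent to the hub. Since the matching is induced, two cells are adjacent exactly when Step 2 gave them a link. So $d_F=c$ on $J$, and Lemma 7 and Equation (4) give the bound.

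On a path, every third edge gives an induced matching. On a mesh, take every third edge of every second row. □

In a larger graph, a single shortcut can set about $\log n$ entries of $A$.

**Theorem 3.** *Let $h=\infty$ and $n\ge4k^2$. Some $n$-vertex graph with unit lengths has a rigid set of size $\Omega(\min\{k\sqrt\Lambda,k^2\})$.*

*Proof.* Take $T=k/2$, $\ell=\lfloor\frac12\log_2n\rfloor$ and $g=\lfloor\min\{\sqrt{k\ell}/4,\,k/16\}\rfloor$. Besides the terminals, the graph has *ports* $1,\dots,2g$, divided into $\lceil2g/\ell\rceil$ bundles of size at most $\ell$. For each $q\in[2g]$, each bundle $B$ and each $R\subseteq B$, it has a *selector* $(q,B,R)$ adjacent to the ports in $R$. One further vertex, the apex, is adjacent to everything.

The number of choices of $(q,B)$ is at most $4g^2/\ell+2g\le3k/8$. So we have used at most $2k2^\ell\le n$ vertices, and we pad the graph with leaves at the apex.

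Given a pattern, perform Step 1 above. Join each non-empty cell $p$ of $X_i$ to port $p$. For each bundle $B$, join each non-empty cell $q$ of $Y_i$ to the selector $(q,B,\{p\in B:(p,q)\in A\})$. This uses at most $k/2+k/8+3k/8=k$ shortcuts.

After contraction, cells $p$ and $q$ are adjacent exactly when $(p,q)\in A$. Otherwise they are at distance 2 through the apex. Again $d_F=c$ on $J$, and Lemma 7 and Equation (4) give the bound. □

### 4.2 Restricted Paths

With a limit of $h\ge2$ shortcuts per path, a placement can single out one pair. This is the obstruction called non-redundancy in constraint sparsification [4].

**Theorem 4.** *Let $2\le h\le k/2$. Every connected graph with positive lengths and at least $k$ vertices has a rigid set of size $\lfloor k/6\rfloor^2$.*

*Proof.* Take disjoint sets $X,Y$ of size $a=\lfloor k/6\rfloor$ and let $J=X\times Y$. Given a spread $z$, choose a large entry $z_{uv}$ with $u\in X$ and $v\in Y$. Pick $h$ further vertices $o,p_1,\dots,p_{h-1}$. Join $o$ by shortcuts to all of $(X-u)\cup Y$. Add the shortcut path $u,p_1,\dots,p_{h-1}$, and join $p_{h-1}$ to all of $Y-v$. This uses at most $3a+h\le k$ shortcuts.

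Every pair of $J$ except $uv$ is now joined by a path consisting of at most $h$ shortcuts. The pair $uv$ is not, so it is the only pair of $J$ with positive cost. Equation (3) follows. □

The last bound holds for every $h$. It is the analogue of the $k$-median lower bound in [8], and we give a short proof in our setting.

**Theorem 5.** *Let $n\ge k^2/\varepsilon^{16}$. For every $h$, some $n$-vertex graph with unit lengths has a rigid set of size $\Omega(\Lambda)$.*

*Proof.* Let $\ell=\lfloor\frac12\log_2n\rfloor$ and $b=\lfloor(100\varepsilon)^{-2}\rfloor$. The graph has a source, an apex adjacent to everything, and a block of $b$ clients for each $(i,p)\in[k]\times[\ell]$. For each $i\in[k]$, $\xi\in\Xi_b$ and $\sigma\in\{\pm1\}^\ell$, it has a selector $(i,\xi,\sigma)$. This selector is adjacent to client $x$ of block $(i,p)$ when $\sigma_p\xi_x=1$. We have used at most $20kb^42^\ell\le n$ vertices, and we pad as before. Let $J$ pair the source with each client, so that $|J|=k\ell b=\Omega(\Lambda)$.

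Let $z$ be spread, with restriction $z^{ip}$ to block $(i,p)$. A block with $\nu$ large entries has norm at least $\nu/\sqrt b$. By Lemma 6, some $\xi$ has

$$\sum_{i,p}|\langle z^{ip},\xi\rangle|\ge\frac{|J|}{12\sqrt b}.$$

Let $\sigma^i_p\in\{\pm1\}$ be the sign of $\langle z^{ip},\xi\rangle$. Join the source to the $k$ selectors $(i,\xi,\sigma^i)$. For every $h$, client $x$ of block $(i,p)$ is then at distance $(3-\sigma^i_p\xi_x)/2$ from the source. Negating all the $\sigma^i$ changes $\sum_jz_jd^h_F(j)$ by the displayed sum. So one of the two placements gives it magnitude at least $|J|/(24\sqrt b)>4\varepsilon|J|$. All distances are at most 2, so Equation (3) holds. □

## 5 $h$-Shortcut Edge Restricted ASPDM

For restricted paths, we can match the lower bounds by keeping the weight at every anchor exactly.

**Theorem 6.** *For every instance we can find, with probability at least $9/10$, an $\varepsilon$-sparsifier of size $O(\Lambda+k^2)$. If $h=1$, we can achieve size $O(\Lambda)$.*

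*Proof.* We apply Lemma 2 to the functions $d^h_F$, so $L=O(k\log n)$. Anchor the current profile by Lemma 3(a), or by Lemma 3(b) if $h=1$. There are at most $Q$ distinct anchors, where $Q=2k^2$ or $Q=k$, respectively. Let

$$U=\{x\in U_0:\ y_e(x)=0\text{ for every anchor }e\}.$$

For $m\ge m_0=16Q$, this subspace has codimension at most $m/4$. By Lemmas 3 and 4, Equation (1) holds with $\beta=0$ and $\gamma=8\alpha$. □

## 6 General ASPDM

To get below $k^2$, we must let most anchors lose their weight entirely. The next lemma identifies many changes to the anchor weights that have little effect on any metric. We prove it in Section 7.

**Lemma 8.** *Let $H$ be a simple graph with $N$ vertices, at most $m$ edges and positive edge weights $W_e$, where $m\ge80N$. In polynomial time we can find a subspace $\mathcal Y\subseteq\mathbb R^{E(H)}$ of codimension at most $m/8$ with the following property. For every metric $\mu$ on $V(H)$ there is a vector $r$ such that $\sum_ey_e\mu(e)=\sum_ey_er_e$ for all $y\in\mathcal Y$, and*

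$$\Big(\sum_eW_e^2r_e^2\Big)^{1/2}\le C_1\frac Nm\sum_eW_e\mu(e),$$

*where $C_1$ is an absolute constant.*

**Theorem 7.** *For every instance of ASPDM we can find, with probability at least $9/10$, an $\varepsilon$-sparsifier of size*

$$O\Big(\frac{k^{3/2}\sqrt{\log n}}\varepsilon+\frac{k\log n}{\varepsilon^2}\Big).$$

*Proof.* We apply Lemma 2 to the functions $d_F$ with $m_0=160k$. Anchor the current profile by Lemma 3(a). Let $H$ be the graph on $S$ whose edges are the anchors, with weights $W_e=\sum_{\pi(j)=e}w_j$. It has at most $2k$ vertices and at most $m$ edges. Take $\mathcal Y$ from Lemma 8 and set

$$U=\{x\in U_0:\ y(x)\in\mathcal Y\}.$$

This subspace has codimension at most $m/4$.

Fix a placement $F$, and let $r$ be the vector for the metric $\mu=d_F$. Notice that $\sum_{\pi(j)=e}w_j^2\le W_e^2$. Thus, for $x\in U$, Cauchy–Schwarz gives

$$\Big|\sum_ey_e(x)d_F(e)\Big|=\Big|\sum_{j\text{ anchored}}x_jw_jr_{\pi(j)}\Big|\le\|x\|\Big(\sum_eW_e^2r_e^2\Big)^{1/2}\le\|x\|\,\frac{2C_1k}m\sum_eW_ed_F(e).$$

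By Equation (2) and Lemma 3,

$$\sum_eW_ed_F(e)\le D_w(F)+P\le(1+2\alpha)D_w(F).$$

Adding the error from Lemma 4 gives Equation (1) with $\beta=2C_1(1+2\alpha)k$ and $\gamma=8\alpha$. Since $L=O(k\log n)$, the bound follows. □

We can now assemble Theorem 1. Its upper bounds are Theorems 6 and 7. Its lower bounds follow from Lemma 5 and Theorems 3, 4 and 5. For $h=\infty$, notice that the minimum in Theorem 3 is $k\sqrt\Lambda$ unless $\Lambda>k^2$. In that case $k\sqrt\Lambda<\Lambda$, and Theorem 5 suffices.

## 7 Sparsifying for a Family of Metrics

We now prove Lemma 8. If a change of weights preserves every weighted degree, then it has no effect on a function of the form $f(u)+f(v)$. We will pin a small fraction of the edges so that, on the rest, every metric is close to a function of this form.

Let $s=\lfloor m/(80N)\rfloor$, so that $s\ge1$ and $s\ge m/(160N)$. Split each vertex of degree $x$ into $\lceil x/(320s)\rceil$ copies, each receiving at most $320s$ of its edges. A metric extends to the copies by placing copies of the same vertex at distance zero. The graph stays simple and has at most $N+2m/(320s)\le2N$ vertices. From now on $H$ denotes this graph, which has maximum degree at most $320s$.

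### 7.1 The Decomposition Algorithm

Order the edges $e_1,e_2,\dots$ by non-decreasing weight, and let $H_i$ be the graph with edges $e_i,e_{i+1},\dots$. A vertex set $C$ is *robust* in $H_i$ if it is a singleton, or if both of the following hold in $H_i$:

1. Every vertex of $C$ has at least $s$ neighbors in $C$.
2. Every partition of $C$ into two sides of size at least $s/2$ is crossed by at least $s^2/10$ edges.

A partition of $C$ into non-empty sides $A,B$ is *thin* in $H_i$ if at most $2\min\{|A|,s\}\min\{|B|,s\}$ edges of $H_i$ cross it.

Robustness asks much less of large sets than expansion does, and this is why we lose no logarithm. As in Kawarabayashi and Thorup [11], we rely on the graph being simple in order to treat small sides separately.

**Lemma 9.** *In polynomial time we can either find a thin partition of $C$ or certify that $C$ is robust in $H_i$.*

*Proof.* Assume $|C|>1$. If some vertex has fewer than $s$ neighbors in $C$, then separating it gives a thin partition. Otherwise, fix a set $\Gamma_u\subseteq C$ of $s$ neighbors of each $u\in C$. Let $\mathrm{cut}(A)$ count the edges between $A$ and $C\setminus A$. For each $u,v\in C$, a minimum cut computation finds a set $A\subseteq C$ minimizing

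$$\varphi_{uv}(A)=\mathrm{cut}(A)+s|\Gamma_u\setminus A|+s|\Gamma_v\cap A|.$$

If $\varphi_{uv}(A)\le s^2/2$, then both sides have size at least $s/2$ and $\mathrm{cut}(A)\le s^2/2$. So the partition is thin.

If no such set is found, then $C$ is robust. Indeed, suppose $(A,B)$ violates the second condition. Then some $u\in A$ and some $v\in B$ each meet fewer than $s/5$ crossing edges. This gives $\varphi_{uv}(A)<s^2/10+2s^2/5=s^2/2$, a contradiction. □

The algorithm starts with all vertices in one part. For $i=1,2,\dots$, it splits parts along thin partitions in $H_i$ until every part is certified robust in $H_i$. Let $\mathcal P_i$ be the partition after step $i$. We call $e_i$ *loose* if its ends lie in the same part of $\mathcal P_i$, and *pinned* otherwise. The output is

$$\mathcal Y=\Big\{y:\ y_e=0\text{ for every pinned }e,\quad\sum_{e\ni u}y_e=0\text{ for every vertex }u\Big\}.$$

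### 7.2 Analysis

*Proof of Lemma 8.* We first count the constraints. Let $\Psi(x)=\int_0^x\min\{t,2s\}\,dt$. Then

$$\Psi(a+b)-\Psi(a)-\Psi(b)=\int_0^a\!\!\int_0^b\mathbf 1[t+t'<2s]\,dt'\,dt\ \ge\ \min\{a,s\}\min\{b,s\}.$$

The potential $\sum_C\Psi(|C|)$, summed over the current parts, starts at no more than $4sN$ and stays non-negative. Each split lowers it by at least half the number of crossing edges. A pinned edge $e_i$ was separated at some step $i'\le i$. It belongs to $H_{i'}$, so it was counted in that split. Hence at most $8sN$ edges are pinned, and $\mathcal Y$ has codimension at most $8sN+2N\le10sN\le m/8$.

Now fix a metric $\mu$ and let $D=\sum_eW_e\mu(e)$. Suppose $u$ meets a loose edge. Let $e_{i(u)}$ be the last such edge, and let $\tau(u)$ be its weight. The part of $\mathcal P_{i(u)}$ containing $u$ is robust and is not a singleton. So it contains a set $\Gamma(u)$ of $s$ neighbors of $u$, each joined to $u$ by an edge of weight at least $\tau(u)$.

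Let $f(u)$ be a median of the distances from $u$ to $\Gamma(u)$. Thus at least $s/2$ of these distances are at most $f(u)$, and at least $s/2$ are at least $f(u)$. If $u$ meets no loose edge, set $f(u)=\tau(u)=0$. The edges at $u$ contribute at least $\frac s2\tau(u)f(u)$ to $D$, so

$$\sum_u\tau(u)f(u)\le\frac{4D}s.\tag{5}$$

Set $r_e=\mu(e)-f(u)-f(v)$ for loose $e=uv$, and $r_e=0$ for pinned $e$. The constraints of $\mathcal Y$ give $\sum_ey_e\mu(e)=\sum_ey_er_e$ for all $y\in\mathcal Y$. It remains to bound $r$.

For a loose edge $e=uv$, define its *excess*

$$\chi_e=\max\{0,\ \ \mu(e)-f(u)-f(v),\ \ |f(u)-f(v)|-\mu(e)\}.$$

Since $f(u)+f(v)=2\min\{f(u),f(v)\}+|f(u)-f(v)|$, we have

$$|r_e|\le2\min\{f(u),f(v)\}+\chi_e.\tag{6}$$

We bound the two terms separately.

For the first term, a loose edge $e=uv$ has $W_e\le\min\{\tau(u),\tau(v)\}$. The graph is simple, so each pair of vertices occurs at most once. By Equation (5),

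$$\sum_{uv\text{ loose}}W_{uv}^2\min\{f(u),f(v)\}^2\le\sum_{uv\text{ loose}}\tau(u)f(u)\,\tau(v)f(v)\le\frac12\Big(\frac{4D}s\Big)^2=\frac{8D^2}{s^2}.\tag{7}$$

For the second term, we claim that every loose edge satisfies

$$W_e\chi_e\le\frac{10D}{s^2}.\tag{8}$$

Let $e=e_i=uv$, and let $C$ be the part of $\mathcal P_i$ containing its ends. Since $i(u),i(v)\ge i$ and parts are only ever split, $C$ contains both $\Gamma(u)$ and $\Gamma(v)$. Name the ends so that $f(u)\ge f(v)$, and consider the balls

$$A_t=\{x\in C:\ \mu(u,x)\le t\}.$$

Call a radius $t$ *balanced* if $A_t$ and $C\setminus A_t$ both have size at least $s/2$. At a balanced radius, robustness gives at least $s^2/10$ crossing edges, each of weight at least $W_e$. An edge $xx'$ crosses only for an interval of radii of length at most $\mu(x,x')$. Therefore the balanced radii have total measure at most $10D/(W_es^2)$.

Two intervals of radii are balanced.

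- Suppose $f(u)\le t<\mu(e)-f(v)$. Then $A_t$ contains the vertices of $\Gamma(u)$ within distance $f(u)$ of $u$. It misses the vertices of $\Gamma(v)$ within distance $f(v)$ of $v$.
- Suppose $\mu(e)+f(v)\le t<f(u)$. Then $A_t$ contains the vertices of $\Gamma(v)$ within distance $f(v)$ of $v$. It misses the vertices of $\Gamma(u)$ at distance at least $f(u)$ from $u$.

If $\chi_e>0$, one of these intervals has length $\chi_e$. This proves Equation (8).

We also have $\chi_e\le\mu(e)+f(u)+f(v)$. The degree bound and Equation (5) then give

$$\sum_{e\text{ loose}}W_e\chi_e\le D+320s\sum_u\tau(u)f(u)\le1281D.$$

Together with Equation (8), this yields $\sum_{e\text{ loose}}W_e^2\chi_e^2\le12810D^2/s^2$. Combining this with Equations (6) and (7), we obtain

$$\Big(\sum_eW_e^2r_e^2\Big)^{1/2}\le\big(2\sqrt8+\sqrt{12810}\big)\frac Ds\le\frac{120D}s\le19200\,\frac Nm\,D.\qquad\square$$

Nothing in this proof refers to shortcuts, so it applies to any finite family of metrics.

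**Corollary 1.** *Given $M$ metrics on $N\ge2$ points and a profile $w$, there is a reweighted subset of $O(N\sqrt{\log 2M}/\varepsilon)$ of its pairs that preserves $\sum_jw_j\mu(j)$ within $1\pm\varepsilon$ for each of the metrics $\mu$. It can be found with probability at least $9/10$ knowing only $w$, $M$ and $\varepsilon$. If $M\ge N^{18}$ and $\varepsilon\le1/100$, then $\Omega(\min\{N\sqrt{\log M}/\varepsilon,N^2\})$ pairs are necessary in the worst case.*

*Proof.* Apply Lemma 8 to the current profile itself, and let $U=\{x:(w_jx_j)_j\in\mathcal Y\}$. Then Lemma 2 applies with $m_0=80N$, $\beta=C_1N$ and $\gamma=0$. Neither step looks at the metrics.

For the lower bound, use the patterns of Section 4.1 with $T=N$ and $g=\lfloor\min\{\sqrt{(\log_2M)/8},\,N/2\}\rfloor$. There are at most $t(2a)^82^{4g^2}\le N^9\sqrt M\le M$ of them. Each extends to a metric: identify the points of each cell and of each other piece, and set all unspecified distances to 2. By Lemma 7, a sparsifier of the unit profile on $J$ must keep more than $3|J|/4$ pairs. Equation (4) finishes the proof. □

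## 8 Future Work

Our bounds are tight when the graph may be chosen freely and $n$ is a sufficiently large polynomial in $k/\varepsilon$. On meshes with $n\ge8k$ polynomial in $k$, $\delta=0$ and fixed $\varepsilon\le1/100$, Theorems 2 and 7 leave a gap of $\sqrt{\log k}$. We also do not know how the size passes from $k^2$ to roughly $k^{3/2}$ as $h$ grows from $k/2$ to $k$.

We have not optimized the constants, which are far too large for direct use in chip design. A designer may also be content with a weaker guarantee, namely that an optimal placement for the short profile is nearly optimal for the original. Our lower bounds do not apply to that guarantee. Whether it can be achieved efficiently with a number of pairs nearly linear in $k$ remains open.
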